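\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calM}{{\cal M}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calX}{{\cal X}}
\newcommand{\rLZ}{\rho_{\mbox{\tiny LZ}}}
\allowdisplaybreaks

\begin{document}
\title{Lempel-Ziv Complexity, Chain Rules, and\\ Slepian-Wolf Coding in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that separate encoders and a fast joint decoder can attain the Lempel-Ziv (LZ78) complexities of finite individual sequences. For a fixed number of sequences of large length $n$ over a fixed alphabet, we construct a random linear code, drawn in advance and known to all parties, in which each encoder emits a stream that depends only on its own sequence. Every fixed tuple is recovered with probability at least $1-n^{-\log n}$ once the received rates exceed, by a redundancy of order $\log\log n/\log n$, the Slepian-Wolf bounds given by the joint and conditional LZ complexities of the whole sequences. Encoding takes time $n(\log n)^{O(1)}$. Decoding takes time $O(n^{1+\zeta})$, where $\zeta>0$ is any constant and affects only the constant in the redundancy. Already for two sequences, the order of the redundancy cannot be improved, even with unlimited computation. The proof rests on a chain rule that needs no change of block length: a single dictionary code stays within the joint LZ complexity, up to small terms, however the sequences are interleaved within its frames. As a consequence, Ziv's conditional LZ rate is attained with an efficient decoder over arbitrary channels with shared randomness.
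\end{abstract}

\section{Introduction}

The individual-sequence approach of Ziv and Lempel \cite{ZL78} measures the information in a sequence by the number of phrases in its incremental parsing. Much of its appeal comes from the fact that this measure, the LZ complexity, is defined for every finite sequence and is attained by a fast algorithm. Ziv later brought side information into the theory \cite{Ziv84} and defined a conditional LZ complexity \cite{Ziv85}. This is also attained by a fast algorithm, provided that the encoder sees the side information \cite{Ziv85}, \cite{UK03}.

Merhav \cite{meSW} studied the individual-sequence form of the Slepian-Wolf problem \cite{SW73}, in which the sequences are encoded separately and decoded jointly. The relevant rate region for two sequences is
\begin{equation}
\label{region2}
R_1\ge\rLZ(\bx|\by),\qquad R_2\ge\rLZ(\by|\bx),\qquad R_1+R_2\ge\rLZ(\bx,\by).
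\end{equation}
In \cite{meSW} these complexities are averaged over the blocks of an infinite sequence, and the rates are attained by random binning and an exhaustive search in each block. The corner points of the region led him to ask whether the LZ complexity obeys a chain rule. In \cite{meCR}, which is our starting point, he proved one for finite sequences. Its two sides refer to LZ algorithms that are restarted at very different block lengths.

In the probabilistic theory, the chain rule also has an algorithmic role. It allows the decoder to recover the sources in small steps, each conditioned on the previous ones, at no loss in rate. This suggests an operational version of the question of \cite{meCR}. Can the joint LZ complexity of finite sequences, at their full length, be divided among separate encoders in every way that (\ref{region2}) allows, and then be decoded efficiently? Exhaustive search over whole sequences takes exponential time. Restarting on logarithmic blocks makes the search polynomial, but it can double the sum rate, as we show in Section \ref{comparison}.

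We answer this question affirmatively for any fixed number of sequences over a fixed alphabet, using a random code that is shared in advance and is independent of the sequences. The encoders are linear. They know nothing about the other sequences or about the rates at which they will be cut off. For every fixed $\zeta>0$, the decoder runs in time $O(n^{1+\zeta})$ with redundancy $O(\log\log n/\log n)$ (Theorem \ref{sw}). This order is the best possible, whatever the complexity of the code (Theorem \ref{lower}). The results are asymptotic, and we have not tried to optimize the powers of $\log n$ in the running times.

As far as we know, no polynomial-time decoder was known to attain (\ref{region2}) at full length, even when $\by$ is given to the decoder. Universal linear codes for memoryless sources go back to Csisz\'ar \cite{Csiszar82}; see \cite{Uyematsu01}, \cite{CME05}, \cite{YPN11} for codes of low complexity in memoryless settings. For individual strings, Muchnik \cite{Muchnik02}, Zimand \cite{Zimand17}, and Bauwens and Zimand \cite{BZ23} proved Slepian-Wolf theorems for Kolmogorov complexity. The encoders of \cite{BZ23} are efficient and use only private randomness, but the decoder is not efficient. Incremental universal schemes, again decoded by search, appear in \cite{Draper04} and \cite{meSW}.

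There are two main difficulties. First, the joint LZ dictionary may have on the order of $n/\log n$ entries and is known to no party, so the decoder must learn it while decoding. We show that when the data are decoded in random order, the cost of learning follows a schedule that does not depend on the data. The encoders can therefore pay for it blindly. Second, the encoders do not know how the joint complexity is to be divided among them. We show that the decoder can realize every admissible division on its own, by choosing delays between the streams.

Several ingredients are borrowed. Coding by counting the matches of the side information appears in \cite{SB95}, \cite{IV17}. Staggered blocks with Reed-Solomon codes across them are due to Hassani and Urbanke \cite{HU13}. A random invertible matrix serves here as it does in polar codes with large kernels \cite{GRY20}. Reaching non-corner rates through the decoding order is the idea behind source splitting \cite{RU97} and monotone chain rules \cite{Arikan12}.

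The paper is organized as follows. Section \ref{background} contains notation and background. In Section \ref{chain}, we define the dictionary code, prove its chain rule, and show how delays divide its length. In Section \ref{coding}, we prove the coding theorem and the lower bound on the redundancy, give the consequence for channels, and close with a comparison to restarted LZ coding.

\section{Notation Conventions and Background}
\label{background}

\subsection{Notation Conventions}

We fix the number of sequences $m\ge1$ and write $\calM=\{1,\ldots,m\}$. The sequences $\bx_1,\ldots,\bx_m$ have length $n$ and take values in a finite field $\calX$ with $\alpha$ elements. This entails no loss of generality, since enlarging an alphabet does not change any LZ complexity. We view the tuple $\bx=(\bx_1,\ldots,\bx_m)$ as one sequence over $\calX^m$. For $T\subseteq\calM$, we denote the complement by $T^c$, the corresponding sub-tuple by $\bx_T$, and the indicator vector by $\one_T\in\{0,1\}^m$. We abbreviate $\one_s=\one_{\{s\}}$ and $\one=\one_{\calM}$. The prefix of length $i$ of a word $w$ is $w^i$.

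Logarithms are to base 2, $\exp$ is the natural exponential, and
\[
\lambda=\lceil\log n\rceil .
\]
Unless stated otherwise, all constants, including those in $O(\cdot)$, depend only on $m$ and $\alpha$, and $n$ is larger than such a constant. Running times refer to a random access machine.

\subsection{Background}

\subsubsection{Joint and Conditional LZ Complexities}

Incremental parsing cuts $\bx$ from left to right into phrases. Each phrase is the shortest word that has not yet been a phrase, except that the last one may be a repetition. Thus every nonempty prefix of a phrase is a phrase. The number of phrases $c$, including the last, satisfies \cite[Lemma 13.5.3]{CT06}
\begin{equation}
\label{cbound}
c=O(n/\lambda).
\end{equation}
For a nonempty $T\subseteq\calM$, put two phrases in the same {\em $T$-class} if they have equal lengths and agree in all sequences outside $T$. Let $c_1,c_2,\ldots$ be the sizes of the $T$-classes. The joint LZ complexity \cite{ZL78} and the conditional LZ complexities \cite{Ziv85} are
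\begin{equation}
\rho(\calM)=\rLZ(\bx)=\frac{c\log c}{n},\qquad
\rho(T)=\rLZ(\bx_T|\bx_{T^c})=\frac1n\sum_lc_l\log c_l\quad(T\ne\calM).
\end{equation}
In both cases, $\sum_lc_l\log c_l\le n\rho(T)$ and $\rho(T)=O(1)$.

\subsubsection{Reed-Solomon Checks}
\label{rs}

Let $\calF$ be a field of size $q$ with nonzero elements $\gamma_1,\ldots,\gamma_{q-1}$. For $t<q$, the $j$-th {\em check} of $(y_1,\ldots,y_t)\in\calF^t$ is $\sum_iy_i\gamma_i^j$. Suppose that we are given the first $J$ checks and a corrupted copy of the vector, in which the number of erasures plus twice the number of errors is at most $J$. Then the vector can be recovered in time polynomial in $q+J$ \cite[Chapter 6]{Roth06}.

\subsubsection{Concentration Inequalities}

We use two standard inequalities \cite{BLM13}. By McDiarmid's inequality, if a function of at most $n$ independent variables changes by at most $\beta$ when one variable is changed, then it exceeds its mean by $t$ with probability at most $\exp\{-2t^2/(n\beta^2)\}$. By Bernstein's inequality, a sum of independent $[0,2]$-valued variables with total variance at most $v$ exceeds its mean by $t$ with probability at most $\exp\{-t^2/(2v+4t/3)\}$.

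\section{Chain Rule}
\label{chain}

Fix an integer $k$ with $1\le k\le\lambda$, and set
\begin{equation}
L=\lambda^3,\qquad B=kL,\qquad \delta=\frac{\log\lambda}{k}.
\end{equation}
Cut $\bx$ into $\lfloor n/B\rfloor$ {\em frames} of length $B$, leaving aside a remainder shorter than $B$. Within a frame, each of the $m$ sequences consists of $L$ {\em blocks} of $k$ letters. Blocks are only the steps in which the data are revealed. The LZ complexities always refer to the parsing of the whole of $\bx$.

\subsection{A Dictionary Code}
\label{dictionary}

Consider a current frame, with positions $1,\ldots,B$, and a set $\calD$ of other frames, called the {\em dictionary}. A {\em frontier} is a vector $a\in\{0,\ldots,B\}^m$. It reveals the first $a_s$ letters of sequence $s$ in the current frame, for every $s$. Let $I\subseteq[1,B]$ be an interval with $|I|\le\lambda^2$. We denote by $N_I(a)$ the number of windows of length $|I|$, at any position in any frame of $\calD$, that agree with the contents of $I$ on all the letters of $I$ that $a$ reveals.

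Given $s$ and a frontier with $a_s\le B-k$, the following random procedure generates the next $k$ letters of sequence $s$. At each step, it draws uniformly and independently one of three modes, a length $t\in\{1,\ldots,k\}$, and an interval $I\subseteq[1,B]$. There are at most $3B^3$ such choices. It then generates $t$ letters according to the mode, and increases $a_s$ by $t$.
\begin{enumerate}
\item {\em Literal.} The $t$ letters are uniform and independent.
\item {\em Copy.} It is required that $|I|=t$ and $I\subseteq[1,a_s]$. The letters of sequence $s$ in $I$ are copied.
\item {\em Dictionary.} It is required that $|I|\le\lambda^2$, $[a_s+1,a_s+t]\subseteq I$ and $N_I(a)>0$. One of the $N_I(a)$ windows is drawn uniformly, and its corresponding $t$ letters of sequence $s$ are copied.
\end{enumerate}
The procedure aborts if a requirement fails or if a step would take it beyond $k$ letters. Let $Q_s(z|a)$ be the probability that it generates $z\in\calX^k$ when started at $a$. Then $Q_s(\cdot|a)$ depends only on $\calD$ and on the revealed letters, and
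\begin{equation}
\label{kraft}
\sum_{z\in\calX^k}Q_s(z|a)\le1 .
\end{equation}

These probabilities are easy to compute. For each window length up to $\lambda^2$ and each choice of the $m$ revealed prefix lengths, sort the at most $n$ patterns found in $\calD$. This takes time $n\lambda^{O(1)}$, after which each $N_I(a)$ is found by binary search. For a given $z$, the probabilities of generating its successive prefixes obey a recursion with $k$ steps and at most $3B^3$ terms per step. Hence $Q_s(z|a)$ is computed exactly, as a rational number, in time $\lambda^{O(1)}$.

A {\em segmentation} of the frame is a partition of $[1,B]$ into intervals, each labeled with a mode, subject to two conditions. The contents of a copy segment, in all $m$ sequences, must equal those of an interval of the frame that ends before the segment begins. A dictionary segment must have length at most $\lambda^2$, and its contents must occur in $\calD$. Given a segmentation, define
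\begin{equation}
\label{psi}
\Psi(a)=(\log\alpha)\cdot\#\{\mbox{letters of literal segments revealed by }a\}
+\sum_{I}\log\frac{N_I(0)}{N_I(a)},
\end{equation}
where the sum is over the dictionary segments. The function $\Psi$ is finite and nondecreasing in each coordinate, and $\Psi(0)=0$.

\begin{lemma}
\label{step}
Let $z$ be the true next $k$ letters of sequence $s$ at the frontier $a$. For every segmentation,
\begin{equation}
-\log Q_s(z|a)\le\Psi(a+k\one_s)-\Psi(a)+\kappa\log(3B^3),
\end{equation}
where $\kappa$ is the number of segments that meet $[a_s+1,a_s+k]$.
\end{lemma}

\noindent{\em Proof.}
Generate $z$ in $\kappa$ steps, one for its intersection with each segment, in the mode of that segment. For a dictionary segment, take $I$ to be the segment itself. For a copy segment, take $I$ to be the appropriate part of the earlier occurrence. Each of these choices is drawn with probability at least $1/(3B^3)$. Given the choice, a step of length $t$ from $a'$ to $a''$ produces the true letters with probability $\alpha^{-t}$, $1$, or $N_I(a'')/N_I(a')$, according to the mode. In each case this equals $2^{\Psi(a')-\Psi(a'')}$. Multiplying over the steps proves the lemma. \hfill$\Box$

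\medskip
If there are $K$ segments, then the values of $\kappa$ for the $L$ blocks of one sequence add up to at most $K+L$. The segmentation is used only in the analysis, and $Q_s$ does not depend on it.

\subsection{Chain Rule Theorem}

We process the frames in stages of doubling size. Let $\bar e=\lceil\log\lambda\rceil$, $p_0=2^{-\bar e}$, and $p_e=2^{e-1-\bar e}$ for $1\le e\le\bar e$. These numbers add up to 1, and
\begin{equation}
\label{stages}
\frac1{2\lambda}\le p_0\le\frac1\lambda,\qquad p_0+\cdots+p_{e-1}=p_e\quad(e\ge1).
\end{equation}
Assign each frame independently to stage $e$ with probability $p_e$, and let $\calS_e$ be the set of frames of stage $e$. The dictionary of a frame consists of all frames of earlier stages.

\begin{theorem}
\label{cr}
There is a constant $C_1$ such that for every $\bx$, with probability at least $1-2^{-\lambda^3}$ over the assignment, the following holds. Every frame $r$ has a segmentation, with $K_r$ segments and function $\Psi_r$, such that for every stage $e$ and every nonempty $T\subseteq\calM$,
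\begin{equation}
\label{sizes}
|\calS_e|\le\frac{2p_en}{B},\qquad\sum_{r\in\calS_e}K_r\le\frac{C_1p_en}{\lambda},
\end{equation}
and
\begin{equation}
\label{demand}
\sum_{r\in\calS_e}\big[\Psi_r(B\one)-\Psi_r(B\one_{T^c})\big]\le
p_en\left[\rho(T)+\frac{C_1\log\lambda}{\lambda}\right]+\frac{C_1n}{\lambda}.
\end{equation}
\end{theorem}

To read this as a chain rule, reveal the blocks of each frame in any order that keeps each sequence in its natural order, and charge each block $-\log Q_s(z|a)$ bits. The bounds of Lemma \ref{step} telescope. Summing (\ref{demand}) over the $O(\log\lambda)$ stages shows that the total charge is at most $n[\rLZ(\bx)+O(\delta)]$, for all such orders at once. If the sequences in $T$ are revealed last in every frame, their share is at most $n[\rLZ(\bx_T|\bx_{T^c})+O(\delta)]$. We do not assert the identity $\rLZ(\bx,\by)\approx\rLZ(\bx)+\rLZ(\by|\bx)$. What is decomposed is the length of a code that does at least as well as LZ78, up to $O(\delta)$.

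The last term of (\ref{demand}) is the cost of learning the dictionary. It has the same bound in every stage and for every $\bx$, which is what will allow the encoders to provide for it.

\medskip
\noindent{\em Proof of Theorem \ref{cr}.}
We first construct the segmentations. Call a phrase {\em short} if its length is at most $\lambda^2$, and {\em long} otherwise. Cut every phrase into {\em pieces} after every $\lambda^2$-th position, so that a short phrase is a single piece. The long phrases give at most $2n/\lambda^2$ pieces, and by (\ref{cbound}) there are $O(n/\lambda)$ pieces in all. Let $\calV$ be the set of words that are nonempty prefixes of pieces. Such a word is the last piece of a prefix of a phrase, and that prefix is itself a phrase. Therefore
\begin{equation}
\label{vbound}
|\calV|\le c .
\end{equation}

The pieces {\em of a frame} are those entirely contained in it. They cover the frame except for at most two margins, each shorter than $\lambda^2$. A word {\em appears} in a frame if it is a prefix of one of its pieces. The {\em head} of a piece of frame $r$ is its longest prefix, possibly empty, that either appears in a frame of an earlier stage or is a prefix of an earlier piece of $r$. The rest of the piece is its {\em tail}. Label a nonempty head as a dictionary segment if it appears in an earlier stage, and as a copy segment otherwise. Label the nonempty tails and margins as literal. This is a segmentation, and $K_r$ is at most two plus twice the number of pieces of $r$. Let $\nu_r$ be the total length of the tails in $r$.

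Next, we bound the dictionary terms by weights that do not depend on the assignment. Let $M_T(w)$ be the number of windows of $\bx$ of length $|w|$ that agree with $w$ in all sequences outside $T$. For a short phrase $w$, put
\begin{equation}
\phi_T(w)=\max_{0\le i<|w|}\big[\log M_T(w^{|w|-i})-im\log\alpha\big].
\end{equation}
For a piece of a long phrase, put $\phi_T=\log n$. All these weights lie in $[0,\log n]$. Let $\phi_{T,r}$ be the total weight of the pieces of $r$. If a dictionary segment $I$ is the head of a piece $w$ whose tail has length $i$, then
\[
\log N_I(B\one_{T^c})\le\phi_T(w)+im\log\alpha,\qquad N_I(B\one)\ge1 .
\]
The literal segments contain at most $m(\nu_r+2\lambda^2)$ letters. Hence (\ref{psi}) gives
\begin{equation}
\label{perframe}
\Psi_r(B\one)-\Psi_r(B\one_{T^c})\le\phi_{T,r}+2m(\nu_r+\lambda^2)\log\alpha .
\end{equation}

The weight of a short phrase depends only on its $T$-class $l$, and we denote it by $\phi_l$. Fix $i<\ell\le\lambda^2$. A given window of length $\ell-i$ is counted in $M_T(w^{\ell-i})$ for at most $\alpha^{mi}$ classes of phrases $w$ of length $\ell$. Bounding the maximum over $i$ by a sum, we obtain $\sum_l2^{\phi_l}\le\lambda^4n$, where $l$ runs over the classes of short phrases. Let $c'\le c$ be the number of short phrases. By the concavity of the logarithm,
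\begin{equation}
\sum_lc_l\phi_l-\sum_lc_l\log c_l=c'\sum_l\frac{c_l}{c'}\log\frac{2^{\phi_l}}{c_l}
\le c'\log\frac{\lambda^4n}{c'}=O\left(\frac{n\log\lambda}{\lambda}\right).
\end{equation}
The last step uses (\ref{cbound}) and the fact that $t\log(\lambda^4n/t)$ increases for $t\le n$. The pieces of long phrases have total weight at most $2n/\lambda$. Thus
\begin{equation}
\label{weights}
\sum_r\phi_{T,r}\le n\rho(T)+O\left(\frac{n\log\lambda}{\lambda}\right).
\end{equation}

We now use the randomness of the assignment. Consider the number of frames in $\calS_e$, the number of their pieces, and their total weight. The mean of each is $p_e$ times the corresponding total over all frames. Each changes by at most $B\lambda\le\lambda^5$ when one frame is reassigned. By McDiarmid's inequality, each exceeds its mean by $n^{2/3}$ with probability at most $\exp\{-2n^{1/3}/\lambda^{10}\}$. Exclude these events. Since $n^{2/3}\le p_en/B$, we obtain (\ref{sizes}), and by (\ref{weights}),
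\begin{equation}
\label{stageweights}
\sum_{r\in\calS_e}\phi_{T,r}\le p_en\left[\rho(T)+O\left(\frac{\log\lambda}{\lambda}\right)\right].
\end{equation}
Also, $\lambda^2|\calS_e|\le2n/\lambda$. In view of (\ref{perframe}), it remains to show that $\sum_{r\in\calS_e}\nu_r=O(n/\lambda)$.

For $e=0$, this sum is at most $B|\calS_0|\le2n/\lambda$. Let $e\ge1$. For $\omega\in\calV$, let $t_\omega$ be the number of frames in which $\omega$ appears. Let $Y_\omega=0$ if $\omega$ appears in a stage earlier than $e$, and otherwise let $Y_\omega$ be the number of frames of stage $e$ in which it appears. Every position in a tail ends a prefix of its piece. By the definition of a head, this prefix appears in no earlier stage, and different tail positions of one frame give different words. Therefore $\sum_{r\in\calS_e}\nu_r\le\sum_\omega Y_\omega$. By (\ref{stages}),
\begin{equation}
\E Y_\omega=t_\omega p_e(1-p_e)^{t_\omega-1}\le1 .
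\end{equation}
If $t_\omega>\lambda^5$, then $\Pr\{Y_\omega>0\}\le(1-p_e)^{t_\omega}\le\exp\{-\lambda^4/2\}$. The sum of the other $Y_\omega$ has mean at most $c$, by (\ref{vbound}). At most $B$ words appear in a frame, so reassigning a frame changes this sum by at most $B\lambda^5\le\lambda^9$. It therefore exceeds $c+n^{2/3}=O(n/\lambda)$ with probability at most $\exp\{-2n^{1/3}/\lambda^{18}\}$. The union of all the excluded events, over $e$, $T$ and $\omega$, has probability at most $2^{-\lambda^3}$ for large $n$. \hfill$\Box$

\subsection{Dividing the Code Length by Delays}

We next show that the increments of $\Psi$ can be divided among the sequences in any way that the Slepian-Wolf inequalities permit. Let
\begin{equation}
\Gamma=\lambda^2,\qquad\Delta=L\Gamma .
\end{equation}
Given a vector $v$ of $m$ nonnegative integers, let block $i\in\{0,\ldots,L-1\}$ of sequence $s$ be revealed at time $v_s+i\Gamma$. The frontier $a(t;v)$ at time $t$ then has coordinates
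\[
a_s(t;v)=k\cdot\#\{0\le i<L:\ v_s+i\Gamma\le t\}.
\]
For a real function $\Psi$ of the frontier, define the {\em share} of sequence $s$ by
\begin{equation}
G_s(\Psi,v)=\sum_{i=0}^{L-1}\big[\Psi(a(v_s+i\Gamma;v))-\Psi(a(v_s+i\Gamma;v)-k\one_s)\big].
\end{equation}
This is linear in $\Psi$, and it is nonnegative if $\Psi$ is nondecreasing.

\begin{lemma}
\label{delays}
Let $u$ be uniform on $\{0,\ldots,\Gamma-1\}^m$. Suppose that the real numbers $b_1,\ldots,b_m$ satisfy
\begin{equation}
\label{budgets}
\sum_{s\in T}b_s\ge\Psi(B\one)-\Psi(B\one_{T^c})\qquad\mbox{for every nonempty }T\subseteq\calM .
\end{equation}
Then there is a vector $d\in\{0,\ldots,m\Delta\}^m$ such that $\E G_s(\Psi,u+d)\le b_s$ for all $s$.
\end{lemma}

\noindent{\em Proof.}
For vectors of nonnegative integers, define
\[
F(v)=\sum_{t\ge0}\big[\Psi(B\one)-\Psi(a(t;v))\big],\qquad
\Phi(d)=\E F(u+d)-\sum_sb_sd_s .
\]
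The sum over $t$ has finitely many nonzero terms. Increasing $v_s$ by one changes $a(t;v)$ only at the times $t=v_s+i\Gamma$, where it subtracts $k\one_s$. Hence $F(v+\one_s)-F(v)=G_s(\Psi,v)$, and
\begin{equation}
\Phi(d+\one_s)-\Phi(d)=\E G_s(\Psi,u+d)-b_s .
\end{equation}
It thus suffices to show that $\Phi$ attains its maximum over all nonnegative integer vectors within $\{0,\ldots,m\Delta\}^m$.

Suppose that some $d_s$ exceeds $m\Delta$. When $0,d_1,\ldots,d_m$ are sorted, two consecutive values $\theta<\theta'$ satisfy $\theta'>\theta+\Delta$. Let $T=\{s:d_s\ge\theta'\}$, $v=u+d$, $v'=v-\one_T$, and $t^*=\theta+\Delta$. Under both $v$ and $v'$, all blocks outside $T$ are revealed before time $t^*$, and no block in $T$ is. Under $v$, no block in $T$ is revealed at time $t^*$ either. Consequently,
\[
a(t;v)=\begin{cases}a(t;v'),&t<t^*,\\ B\one_{T^c},&t=t^*,\\ a(t-1;v'),&t>t^*.\end{cases}
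\]
So $F(v)-F(v')=\Psi(B\one)-\Psi(B\one_{T^c})$ for every $u$, and (\ref{budgets}) yields $\Phi(d-\one_T)\ge\Phi(d)$. Repeating this step brings any $d$ into the finite set $\{0,\ldots,m\Delta\}^m$ without decreasing $\Phi$. \hfill$\Box$

\section{Slepian-Wolf Coding}
\label{coding}

\subsection{Coding Theorem}

A {\em code} consists of $m$ encoders and a decoder. Encoder $s$ maps $\bx_s$ alone to an infinite stream over $\calX$. At rates $R_1,\ldots,R_m$, the decoder receives the first $\lfloor nR_s/\log\alpha\rfloor$ letters of stream $s$, for every $s$. It outputs either a tuple or a declaration of failure. We take $0\le R_s\le\log n$, so that its input has bounded size. A {\em random code} is drawn independently of $\bx$ and is known to all parties. The following theorem is our main result.

\begin{theorem}
\label{sw}
For fixed $m$ and $\alpha$, there is a constant $C$ such that for all sufficiently large $n$ and every integer $k$ with $C\log\log n\le k\le\log n$, there is a random code with $\calX$-linear encoders that has the following properties, for every $\bx$ and all rates in $[0,\log n]$.
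\begin{enumerate}
\item If
\begin{equation}
\label{region}
\sum_{s\in T}R_s\ge\rho(T)+\frac{C\log\log n}{k}\qquad\mbox{for every nonempty }T\subseteq\calM,
\end{equation}
then the decoder outputs $\bx$ with probability at least $1-n^{-\log n}$.
\item Whether or not (\ref{region}) holds, the decoder outputs a wrong tuple with probability at most $n^{-\log n}$.
\item The code is drawn in expected time $n(\log n)^{O(1)}$, encoding takes time $n(\log n)^{O(1)}$, and decoding takes time $n\alpha^k(\log n)^{O(1)}$.
\end{enumerate}
\end{theorem}

The parameter $k$ trades time for redundancy. For a fixed $\zeta\in(0,1]$, the choice $k=\lfloor\frac\zeta2\log_\alpha n\rfloor$ gives decoding time $O(n^{1+\zeta})$ and redundancy $O(\frac{\log\log n}{\zeta\log n})$. The choice $k=\lfloor\log n/\log\log n\rfloor$ gives time $n^{1+o(1)}$ and redundancy $O((\log\log n)^2/\log n)$. A fixed redundancy $\epsilon\in(0,1]$ is attained in time $n(\log n)^{O(1/\epsilon)}$.

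To interpret the region, let $W$ be a phrase drawn uniformly from the $c$ phrases. Since all but the last are distinct, $n\rho(T)$ differs from $cH(W_T|W_{T^c})$ by at most 2. Up to the redundancy, (\ref{region}) is therefore the ordinary Slepian-Wolf region of $W$, scaled by $c/n$. Its least sum rate is $\rLZ(\bx)$, the rate of LZ78 applied to all the sequences together. For two sequences, its corner points are $(\rLZ(\bx,\by)-\rLZ(\by|\bx),\,\rLZ(\by|\bx))$ and its mirror image. By the converse theorems of \cite{ZL78} and \cite{me00}, no information lossless encoder with a fixed number of states can describe $\bx_T$ at a rate below $\rho(T)-o(1)$, even if it is designed for $\bx$ and $\bx_{T^c}$ is available at both ends.

By part 2, the complexities need not be known in advance. The decoder can make attempts as the streams arrive, and stop the encoders with a single acknowledgment.

\medskip
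\noindent{\em Proof of Theorem \ref{sw}.}
Let $g$ be the least integer for which $q=\alpha^g\ge\lambda^7$, and let $\calF$ be the extension field of $\calX$ of size $q$. Thus $\log q=O(\log\lambda)$. If $C$ is large, then $k\ge g$. Round $k$ down to a multiple of $g$, which at most halves it. From now on $k$ denotes the rounded value, and we use the notation of Section \ref{chain}. Condition (\ref{region}) implies
\begin{equation}
\label{regiondelta}
\sum_{s\in T}R_s\ge\rho(T)+\frac{C\delta}{4}.
\end{equation}
Let $h=k/g\le\lambda$, and identify $\calX^k$ with $\calF^h$ by an $\calX$-linear bijection. Let $P_e=\lceil p_en/(g\lambda^6)\rceil$. For large $n$,
\begin{equation}
\label{packets}
\frac{p_en}{\lambda^6}\le gP_e\le g(P_e+2\Delta)\le(1+\lambda^{-2})\frac{p_en}{\lambda^6}.
\end{equation}

\medskip
\noindent{\em The random choices.}
Assign the frames to stages as in Section \ref{chain}. Then make the following choices, uniformly and independently:
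\begin{itemize}
\item for each frame $r\in\calS_e$, a start $\sigma_r\in\{0,\ldots,P_e-1\}$ and phases $u_r\in\{0,\ldots,\Gamma-1\}^m$;
\item for each block of each sequence, an invertible $h\times h$ matrix over $\calF$;
\item for each sequence and each stage, a $\lambda^3\times n$ checksum matrix over $\calX$.
\end{itemize}

\noindent{\em Encoding.}
Encoder $s$ multiplies each of its blocks by the matrix of that block, obtaining $h$ {\em symbols} of $\calF$. For each stage $e$, it forms $P_e+2\Delta$ {\em packets}, numbered from 0. Symbol $j\in\{0,\ldots,h-1\}$ of block $i\in\{0,\ldots,L-1\}$ of frame $r\in\calS_e$ is placed in packet number
\begin{equation}
\label{placement}
\sigma_r+u_{r,s}+i\Gamma+j
\end{equation}
of stage $e$. Since $h\le\Gamma$, a frame contributes at most one symbol to a packet. The symbols of a packet are ordered by frame, and its checks are those of Section \ref{rs}. A packet with $q$ or more symbols is {\em overfull}, and its checks are defined to be zero.

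The stream begins with a header that contains:
\begin{itemize}
\item the letters of $\bx_s$ that lie in no frame;
\item for each stage $e$, the product of its checksum matrix with $\bx_s$, after all letters outside the frames of $\calS_e$ are set to zero;
\item the first $\lceil C_1\lambda^5/p_e\rceil$ checks of every packet of stage $e$, for each $e$.
\end{itemize}
The rest of the stream consists of rounds, each containing one further check of every packet. A check is written as $g$ letters. All these operations are $\calX$-linear.

\medskip
\noindent{\em Decoding.}
The decoder declares failure if a header is incomplete. Otherwise it treats the stages in order, using the frames decoded in earlier stages as the dictionary. In each stage it runs one {\em trial} for every $d\in\{0,\ldots,m\Delta\}^m$. It accepts the first outcome that agrees with the $m$ checksums of the stage, and declares failure if there is none.

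At time $t=0,1,2,\ldots$ of a trial, the decoder recovers packet $t-d_s$ of every sequence $s$ for which this packet exists. It first guesses or erases each symbol in the packet. Suppose that the symbol has number $j$ in its block, so that the $j$ preceding symbols of the block have already been recovered. Let $a$ be the frontier formed by the blocks of the same frame that were completed before the time of symbol 0 of this block. Form the list
\begin{equation}
\label{list}
\{z\in\calX^k:\ Q_s(z|a)\ge q^{1-j}\}.
\end{equation}
If exactly one member of the list, after multiplication by the matrix of the block, agrees with the $j$ recovered symbols, then the guess is its next symbol. Otherwise the symbol is erased. The decoder then corrects the packet using the received checks. It abandons the trial if this fails or if the packet is overfull. When all $h$ symbols of a block are recovered, it inverts the matrix, and the block is completed.

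There are $\lambda^{O(1)}$ trials in all. By Section \ref{dictionary}, each trial spends time $\alpha^k\lambda^{O(1)}$ per block, after $n\lambda^{O(1)}$ preprocessing per stage. Computing the checks of a packet, or correcting it, takes time $\lambda^{O(1)}$. The invertible matrices can be drawn by rejection. This proves part 3.

The outcomes of the trials in stage $e$ are independent of the checksum matrices of stage $e$. A wrong outcome thus passes the checksums with probability at most $\alpha^{-\lambda^3}$. The probability that a wrong outcome is ever accepted is at most
\begin{equation}
\label{wrong}
(\bar e+1)(m\Delta+1)^m\,2^{-\lambda^3},
\end{equation}
which proves part 2. For part 1, assume (\ref{regiondelta}). We compare the number of checks that a packet receives with the number that it needs.

\medskip
\noindent{\em The checks received.}
By (\ref{packets}), the checks in the header take $O(n/\lambda)$ letters per stage. The header therefore has $O(n\log\lambda/\lambda)=O(n\delta)$ letters. If $C$ is large, it is received in full, by (\ref{regiondelta}) with $T=\{s\}$. A round has at most $(1+\lambda^{-2})n/\lambda^6$ letters. Since $R_s\le\lambda$, $\delta\ge1/\lambda$ and $\log\alpha\ge1$, there is a constant $C_2$, not depending on $C$, such that every packet of sequence $s$ in stage $e$ receives at least
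\begin{equation}
\label{supply}
J_{s,e}=\frac{\lambda^6}{\log\alpha}\left[R_s-C_2\delta+\frac{C_1}{p_e\lambda}\right]
\end{equation}
checks.

\medskip
\noindent{\em The checks needed.}
Condition on an assignment that satisfies the conclusion of Theorem \ref{cr}. Fix a stage $e$ and a vector $d$. Consider the guesses that the decoder would make if its dictionary and all its previously recovered symbols were correct. Give a symbol a {\em penalty} of 0 if it is guessed correctly, 1 if it is erased, and 2 if it is guessed wrongly. The penalties in frame $r$ are functions of $u_r$ and of the matrices of the blocks of $r$. They do not depend on $\sigma_r$, which shifts all the times of the frame equally.

Fix $u_r$, and consider a block with true value $z$, frontier $a$, and matrix $A$. For $z'\ne z$, the vector $A(z'-z)$ is uniform over the nonzero vectors of $\calF^h$. Its first $j$ symbols therefore vanish with probability at most $q^{-j}$. By (\ref{kraft}), the list (\ref{list}) has at most $q^{j-1}$ members. So a false member agrees with the recovered symbols with probability at most $1/q$. When none does, the penalty is 0 if $z$ is in the list and 1 if it is not. Moreover, $z$ is missing from the list for at most $2-\log Q_s(z|a)/\log q$ values of $j$. As $2h/q\le1$, the expected penalty of the block is at most
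\begin{equation}
\label{blockpenalty}
\frac{-\log Q_s(z|a)}{\log q}+3 .
\end{equation}

Put $v=u_r+d$. Call the frame {\em separated} if the residues of $v_1,\ldots,v_m$ modulo $\Gamma$ are at pairwise cyclic distance at least $h$. This fails with probability at most $m^2h/\Gamma$. The penalty of a sequence in a frame never exceeds $2hL$, so this event contributes at most $2m^2h^2L/\Gamma\le2m^2L$ to its expectation. In a separated frame, no two blocks overlap in time. The frontier used for block $i$ of sequence $s$ is then exactly $a(v_s+i\Gamma;v)-k\one_s$. By (\ref{blockpenalty}), Lemma \ref{step}, and $G_s(\Psi_r,v)\ge0$, the expected penalty of sequence $s$ in frame $r$ is at most
\begin{equation}
\frac{\E G_s(\Psi_r,u_r+d)+(K_r+L)\log(3B^3)}{\log q}+(3+2m^2)L .
\end{equation}

Let $\Psi=\sum_{r\in\calS_e}\Psi_r$. By (\ref{sizes}), $\sum_{r\in\calS_e}(K_r+L)=O(p_en/k)$. Hence the expected total penalty of sequence $s$ in stage $e$ is at most
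\[
\frac{\E G_s(\Psi,u+d)+C_3p_en\delta}{\log q},
\]
for a constant $C_3$ that does not depend on $C$. Given all the other choices, a symbol falls in a given packet with probability at most $1/P_e$ over $\sigma_r$, by (\ref{placement}). By (\ref{packets}), $P_e\log q\ge p_en\log\alpha/\lambda^6$. The expected penalty of every single packet of sequence $s$ in stage $e$ is therefore at most
\begin{equation}
\label{packetpenalty}
\frac{\lambda^6}{\log\alpha}\left[\frac{\E G_s(\Psi,u+d)}{p_en}+C_3\delta\right].
\end{equation}

\medskip
\noindent{\em The choice of delays.}
Let $C_4=C_2+C_3+\log\alpha$, and set
\[
b_s=p_en(R_s-C_4\delta)+\frac{C_1n}{\lambda}.
\]
Take $C\ge4(mC_4+C_1)$. Since $\delta\ge\log\lambda/\lambda$, inequalities (\ref{regiondelta}) and (\ref{demand}) imply (\ref{budgets}). Let $d$ be a vector provided by Lemma \ref{delays}. It depends only on $\bx$, the rates, the assignment and $e$, so it is fixed under our conditioning. Substituting $\E G_s(\Psi,u+d)\le b_s$ in (\ref{packetpenalty}) shows that the expected penalty of every packet is at most
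\begin{equation}
J_{s,e}-\lambda^6\delta\le J_{s,e}-\lambda^5 .
\end{equation}

The contributions of different frames to a packet are independent. By (\ref{sizes}) and (\ref{packets}), the expected number of its symbols is at most $|\calS_e|Lh/P_e\le2\lambda^6$. Both its size and its penalty are thus sums of independent $[0,2]$-valued variables with total variance at most $8\lambda^6$. By Bernstein's inequality, each exceeds its mean by $\lambda^5$ with probability at most $\exp\{-\lambda^4/18\}$. There are at most $mn$ packets in all stages together. So, except with probability $2mn\exp\{-\lambda^4/18\}$, no packet is overfull, and under the vector $d$ chosen for its stage, every packet has penalty at most $J_{s,e}$.

Suppose that this holds and that no wrong outcome is accepted. If the stages before $e$ were decoded correctly, then by induction on time, the trial with the chosen $d$ makes exactly the guesses analyzed above and corrects every packet. Its outcome passes the checksums, so stage $e$ is decoded correctly as well. The probability of not recovering $\bx$ is thus at most the sum of $2^{-\lambda^3}$, $2mn\exp\{-\lambda^4/18\}$, and (\ref{wrong}). For large $n$ this is less than $n^{-\log n}$, which proves part 1. \hfill$\Box$

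\subsection{Lower Bound on the Redundancy}

For $k$ proportional to $\log n$, the redundancy in (\ref{region}) has the smallest possible order.

\begin{theorem}
\label{lower}
Let $m=2$. There is a constant $c_0>0$ such that the following holds for infinitely many $n$. Let $\epsilon\ge0$, and suppose that a random code, of any complexity, recovers every pair with probability at least $1/2$ at all rates in $[0,\log n]$ that satisfy $\sum_{s\in T}R_s\ge\rho(T)+\epsilon$ for every nonempty $T$. Then $\epsilon\ge c_0\log\log n/\log n$.
\end{theorem}

The second sequence is fixed in the proof. The bound therefore holds even if both sequences are shown to the first encoder.

\medskip
\noindent{\em Proof of Theorem \ref{lower}.}
We may assume that $\epsilon\le1$. For a large integer $j$, list first the words $0,00,\ldots$ of up to $j-1$ zeros. Then, for $t=0,1,\ldots,j$ in turn, list in an arbitrary order the $j2^t$ words that consist of fewer than $j$ zeros, followed by a one, followed by $t$ binary letters. Let $\bx_1$ be the concatenation of the list, and let $\bx_2$ be the all-zero sequence.

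The listed words are distinct, and every nonempty proper prefix of a word is listed before it. They are therefore exactly the phrases, and different orders give different sequences. We have $c=j2^{j+1}-1$ and $n=\Theta(jc)$, so $j=\Theta(\log n)$. At most $2^{j+1}$ phrases have any given length, and hence
\[
n\rLZ(\bx_1|\bx_2)\le c(j+1).
\]
Since $i!\ge(i/3)^i$, the number $N$ of possible sequences $\bx_1$ satisfies
\[
\log N=\sum_{t=0}^j\log\big[(j2^t)!\big]\ge\sum_{t=0}^jj2^t(\log j+t-\log3)=c(j+\log j)-O(c).
\]
The rates $R_1=c(j+1)/n+\epsilon$ and $R_2=\log n$ satisfy the assumed inequalities for all $N$ pairs. A fixed code recovers at most $2^{nR_1}$ of them. Averaging over the code gives $2^{nR_1}\ge N/2$. Thus $n\epsilon\ge c\log j-O(c)$, and so $\epsilon=\Omega(\log j/j)$. \hfill$\Box$

\subsection{Arbitrary Channels}

Ziv introduced the conditional LZ complexity as a decoding metric, to be minimized over all codewords \cite{Ziv85}. Lomnitz and Feder \cite{LF12} showed that with shared randomness, rates defined by compression of the realized sequences can be attained with no channel model at all. They left decoding complexity aside. Bauwens and Zimand \cite{BZ20} asked for further classes of channels that admit efficient universal codes. The linearity of our encoders yields efficient codes in this setting, also for multiple access.

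\begin{corollary}
Let $m\ge2$, let $n$, $k$ and $C$ be as in Theorem \ref{sw}, and let $R'_1,\ldots,R'_{m-1}\in[0,\log\alpha]$. There is a scheme with shared randomness in which $m-1$ transmitters send messages at these rates, with polynomial-time encoding and with decoding time $n\alpha^k(\log n)^{O(1)}$. The inputs $\bx_1,\ldots,\bx_{m-1}$ are independent and uniform on $\calX^n$. For every channel whose output $\bx_m\in\calX^n$ depends on the messages and the shared randomness only through the inputs, the error probability is at most
\[
\Pr\Big\{\sum_{s\in T}R'_s>|T|\log\alpha-\rho(T)-\frac{C\log\log n}{k}
\mbox{ for some nonempty }T\subseteq\{1,\ldots,m-1\}\Big\}+n^{-\log n}.
\]
\end{corollary}

For one transmitter with input $\bx$ and output $\by$, the rate that is supported is $\log\alpha-\rLZ(\bx|\by)$, up to the redundancy.

\medskip
\noindent{\em Proof.}
Take $R_s=\log\alpha-R'_s$ for $s<m$, and $R_m=\log n$. Let $H_s$ be the matrix of the prefix of stream $s$ at rate $R_s$. Its kernel has at least $2^{nR'_s}$ elements, and Gaussian elimination provides a systematic encoder for it when the code is drawn. Transmitter $s$ sends its codeword plus a shared, independent, uniform vector $\boldsymbol{\eta}_s$. The inputs, and hence the whole tuple $\bx$, are then independent of the code of Theorem \ref{sw}.

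The receiver computes $H_s\bx_s=H_s\boldsymbol{\eta}_s$ for $s<m$, encodes $\bx_m$ itself, and runs the decoder. For $T$ containing $m$, condition (\ref{region}) always holds, because its right-hand side is $O(1)$. For the other sets $T$, it fails only in the displayed event. The messages are read from the systematic positions of $\bx_s-\boldsymbol{\eta}_s$. \hfill$\Box$

\subsection{Comparison to Restarted LZ Coding}
\label{comparison}

The chain rules of \cite{meSW} and \cite{meCR} concern averages of LZ complexities over blocks. The search of \cite{meSW} takes polynomial time when these blocks have length $O(\log n)$. The following example shows that such blocks cannot give the rates of Theorem \ref{sw}.

Let $\by$ be the concatenation of all nonempty binary words of length at most $j$, by increasing length, and in uniformly random order within each length. Attach an independent fair bit $\xi(w)$ to every binary word $w$, including the empty one. Obtain a binary sequence $\bx$ from $\by$ by replacing the $i$-th letter of each listed word $w$ with $w_i\oplus\xi(w^{i-1})$. This map is a bijection on the words of each length, and it respects prefixes. The phrases of the joint parsing are thus the listed words paired with their images. Since $c=2^{j+1}-2$ and $n=(j-1)2^{j+1}+2$, every realization satisfies
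\[
\rLZ(\bx|\by)=\rLZ(\by|\bx)=0,\qquad\rLZ(\bx,\by)=1+o(1).
\]
Theorem \ref{sw} attains sum rate $1+o(1)$, divided between the two encoders in any proportion.

Now restart the parsing every $k'$ positions, where $k'\to\infty$ and $k'$ is at most a fixed power of $\log n$. Call a position {\em deep} if at least $\lceil\sqrt j\rceil$ letters of its own word precede it. All but an $o(1)$ fraction of the positions are deep and lie in $k'$-blocks that meet only words of length at least $j/2$. Such a block meets at most $k'$ words. Their joint law is within total variation distance $k'^22^{-j/2}$ of that of independent uniform words. Independent uniform words have distinct prefixes of length $\lceil\sqrt j\rceil$, except with probability at most $k'^22^{-\sqrt j}$. Given distinct prefixes, the deep positions use distinct bits $\xi(\cdot)$, so their letter pairs are independent and uniform on $\{0,1\}^2$.

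It follows that the entropy of such a block is at least $2-o(1)$ times the number of its deep positions, minus one bit. The expected LZ78 code length of a block is at least its entropy. That length is also at most $k'$ times the LZ complexity of the block, plus $o(k')$ \cite{ZL78}. Hence, for some realization, the average joint LZ complexity of the $k'$-blocks is at least $2-o(1)$. On this pair, restarted LZ coding gives asymptotically no compression, even with a joint encoder, whereas the separate encoders of Theorem \ref{sw} halve the data.

\end{document}
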